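# LINE SEARCH OR PATH SEARCH? A SHARP THRESHOLD FOR DAMPING NEWTON'S METHOD ON COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Newton's method for a nonlinear complementarity problem can be damped along the segment to the Newton point or along Ralph's piecewise linear Newton path. We determine when the segment is enough, for continuously differentiable uniform $P$-functions whose Jacobians are $P_*(\kappa)$ matrices. The path search is known to converge for every $\kappa$.

If $\kappa\le 1/4$, an explicit line search that uses the modulus of the function converges Q-superlinearly from every starting point. For each $\kappa>1/4$, the class contains a smooth problem, of large dimension, with an open set of starting points from which no sequence of step lengths in $[0,1]$ approaches the solution.

The same failure occurs for a quadratic, nonuniform $P$-function of three variables. If the segment is drawn in the variables of the normal equation, failure occurs even for a strongly convex program.

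## 1. Introduction

Ralph (1994) made Newton's method for nonsmooth equations globally convergent by replacing the line search with a search along a path. His method became the basis of the PATH solver (Dirkse and Ferris 1995). He noted that a line search may fail to reduce the normed residual, but that observation concerns one merit function. It leaves open whether a better merit function, or a nonmonotone rule, would make the path unnecessary. We answer this question for complementarity problems.

Let $F:\mathbb R^N_+\to\mathbb R^N$ be continuously differentiable. The problem is to find $z$ with

$$z\ge0,\qquad F(z)\ge0,\qquad \langle z,F(z)\rangle=0.\tag{NLCP}$$

Its solutions are the points $z=x_+$ where $x$ is a zero of the normal mapping $F_+(x)=F(x_+)+x-x_+$. The *Newton point* $\hat z$ of $z\ge0$ solves the linearized problem (Josephy 1979):

$$\hat z\ge0,\qquad \hat w:=F(z)+\nabla F(z)(\hat z-z)\ge0,\qquad\langle\hat z,\hat w\rangle=0.$$

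If $x_+=z$, then $\hat x=\hat z-\hat w$ is the Newton iterate for the normal equation (Robinson 1994). There are thus two line searches:

$$z^{k+1}=z^k+t_k(\hat z^k-z^k),\tag{Lz}$$

$$x^{k+1}=x^k+t_k(\hat x^k-x^k).\tag{Lx}$$

Throughout, $t_k\in[0,1]$. The path search also travels from $x^k$ toward $\hat x^k$, but along the curve on which the piecewise linear model of $F_+$ equals $(1-t)F_+(x^k)$.

We consider uniform $P$-functions whose Jacobians belong to the class $P_*(\kappa)$ of Kojima, Megiddo, Noma and Yoshise (1991). The parameter $\kappa\ge0$ measures departure from monotonicity, and strongly monotone functions have $\kappa=0$. Every linearized problem has exactly one solution, so the only issue is damping. The outcome is as follows.

| Damping | $0\le\kappa\le1/4$ | $\kappa>1/4$ |
|---|---|---|
| Path search | converges (Ralph 1994) | converges (Ralph 1994) |
| (Lz) | converges with the steps of §4.1 | can fail |
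| (Lx) | can fail | can fail |

"Can fail" means that, for some problem and an open set of starting points, the iterates stay away from the solution for *every* choice of step lengths, even one made with full knowledge of the problem. The threshold concerns all dimensions together. We do not determine it for fixed $N$.

The value $1/4$ arises as follows. If $F(z)\ge0$, the $P_*(\kappa)$ inequality bounds the derivative of $\langle z,F(z)\rangle$ along $\hat z-z$ by $-(1-4\kappa)\langle z,F(z)\rangle$. The main work is to show that no other argument can do better than this estimate.

The paper is arranged as follows.

- §2. Notation and preliminary results.
- §3. Motivation: A quadratic problem in three variables.
- §4. The threshold for line search damped Newton's method.
- §5. Applications.

We turn to earlier work. The closest positive results assume monotonicity. Marcotte and Dussault (1987) damp Josephy's method with the gap function on compact convex sets. Taji, Fukushima and Ibaraki (1993) use a regularized gap function for strongly monotone problems. Those results allow more general feasible sets than ours, and our merit function is a descendant of the gap function.

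For uniform $P$-functions, Peng, Kanzow and Fukushima (1999) supplement the Newton direction with gradient steps on a merit function. Theorem 6 shows that some second direction is unavoidable. Line searches along other directions, such as those of Pang (1991) or De Luca, Facchinei and Kanzow (1996), are not covered by our negative results.

The closest negative result in form is that of Wächter and Biegler (2000), who exhibit a failure of certain interior methods that no merit function repairs. Ben Gharbia and Gilbert (2012) use cyclically structured $P$-matrices to make the undamped Newton-min method cycle. Our examples are also cyclic. Their averaging toward a rotating target is modeled on Shapley's (1964) example for fictitious play.

In interior point theory, $\kappa$ governs running time; see E.-Nagy and Végh (2026) for recent work. Here it decides whether convergence is possible.

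## 2. Notation and preliminary results

The Euclidean norm is $\|\cdot\|$, the unit vectors are $e^j$, and $\mathbf 1$ is the vector of ones. We write $y_-=y_+-y$. A $P$-matrix is one whose principal minors are positive. Equivalently, $\max_i d_i(Md)_i>0$ for all $d\ne0$. A linear complementarity problem with a $P$-matrix has a unique solution (Cottle, Pang and Stone 1992, §3.3).

**Definition 1.** $F$ is a *$P$-function* if $\max_i(z_i-z_i')(F_i(z)-F_i(z'))>0$ whenever $z\ne z'$. It is a *uniform $P$-function of modulus* $\lambda>0$ if this maximum is at least $\lambda\|z-z'\|^2$. A matrix $M$ belongs to $P_*(\kappa)$ if

$$\sum_i\big(d_i(Md)_i\big)_-\le(1+4\kappa)\sum_i\big(d_i(Md)_i\big)_+\qquad\text{for all }d.$$

The class $\mathcal F(\kappa)$ consists of the continuously differentiable uniform $P$-functions on $\mathbb R^N_+$, for any $N$, all of whose Jacobians belong to $P_*(\kappa)$.

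A differentiable function on a rectangle whose Jacobians are $P$-matrices is a $P$-function (Gale and Nikaido 1965, Moré and Rheinboldt 1973). We also use the following special case of Ralph (1994, Proposition 12).

**Proposition 2.** *Suppose $\nabla F(z)$ is a $P$-matrix for all $z\ge0$, and $\|F_+\|$ has bounded level sets. Then path search damped Newton's method converges Q-superlinearly to a zero of $F_+$ from every starting point.*

**Lemma 3.** *Let $F$ be a continuously differentiable uniform $P$-function of modulus $\lambda$. Then Proposition 2 applies, (NLCP) has a unique solution $z^*$, and $\hat z$ depends continuously on $z$. Moreover,*

$$\lambda\|\hat z-z^*\|\le\|F(z^*)-F(z)-\nabla F(z)(z^*-z)\|,\qquad \lambda\|\hat z-z^*\|\le\|F_+(\hat x)\|.\tag{1}$$

*Proof.* Taking limits in Definition 1 gives

$$\max_i d_i(\nabla F(z)d)_i\ge\lambda\|d\|^2.\tag{2}$$

Comparing $x_+$ with $0$ gives $\lambda\|x_+\|\le\|F_+(x)\|+\|F(0)\|$. Since $x_-=F(x_+)-F_+(x)$, the level sets are bounded. So Proposition 2 applies and a solution exists.

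Two nonnegative complementary pairs $(y,v)$ and $(y',v')$ satisfy $(y_i-y_i')(v_i-v_i')\le0$ for every $i$. Hence $\lambda\|y-y'\|$ is bounded by each of

$$\|\nabla F(z)(y-y')-(v-v')\|\qquad\text{and}\qquad\|F(y)-F(y')-(v-v')\|.$$

The first bound gives continuity of the Newton point, and the second gives uniqueness of $z^*$. Applied to $(\hat z,\hat w)$ and $(z^*,F(z^*))$, they give (1). □

The next lemma combines Minty's (1962) change of variables with Kirszbraun's (1934) theorem. That theorem extends a Lipschitz map from a subset of a Hilbert space into a Hilbert space without increasing its modulus.

**Lemma 4.** *Give $\mathbb R^N$ any inner product, and let $C\subset\mathbb R^N$ be closed and convex. Let $\emptyset\ne S\subset\mathbb R^N$. Suppose $c:S\to C$ is Lipschitz and $z\mapsto z+c(z)$ is strongly monotone. Then $c$ extends to a map $\mathbb R^N\to C$ with the same two properties.*

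*Proof.* Let $|\cdot|$ be the induced norm, and let $\Delta$ denote differences between two points. We have

$$|2\Delta z+\Delta c|^2-|\Delta c|^2=4\langle\Delta z,\Delta z+\Delta c\rangle.$$

So the two properties together are equivalent to the existence of $\gamma<1$ such that $|\Delta c|\le\gamma|2\Delta z+\Delta c|$ for all pairs. Thus $c(z)=H(2z+c(z))$ for a $\gamma$-Lipschitz map $H$. Extend $H$ to $\mathbb R^N$ and project its values onto $C$. For each $z$, the equation $c=H(2z+c)$ has a unique solution by the contraction principle. These solutions extend $c$ and satisfy the same inequality. □

## 3. Motivation: A quadratic problem in three variables

Consider

$$F(z)=(z_1+z_3^2,\ z_2+z_1^2,\ z_3+z_2^2).\tag{3}$$

The solution is $0$. The proper principal minors of $\nabla F$ equal $1$, and the determinant is $1+8z_1z_2z_3$. Also $F_+(x)_i\ge x_i$ when $x_i>0$, so the level sets are bounded. By Proposition 2, the path search converges from everywhere.

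**Proposition 5.** *Let $z^0\ge0$ satisfy $z^0_1\ge10^6$, $z^0_1\ge2(z^0_3)^2$ and $z^0_2\le2(z^0_1)^2$. For the function (3) and any step lengths, every iterate of (Lz) has a component greater than $4000$.*

*Proof.* Write $(a,b,c)=(z_i,z_{i+1},z_{i+2})$, with indices modulo $3$. Say that $z$ is in *phase $i$* if $a\ge2c^2$ and $b\le2a^2$. The Newton point satisfies

$$\hat a=\big(c(c-2\hat c)\big)_+,\qquad\hat b=\big(a(a-2\hat a)\big)_+,\qquad\hat c=\big(b(b-2\hat b)\big)_+ .$$

Let $z$ be in phase $i$ with $a\ge10$. If $\hat c>c/2$, then $\hat a=0$, $\hat b=a^2$ and $\hat c=0$, a contradiction. Therefore $\hat c\le c/2$, and

$$\hat a=c^2-2c\hat c=sa,\qquad \hat b=(1-2s)a^2\qquad\text{for some } s\in[0,\tfrac12].$$

Primes will denote values after a step of length $t$. Put $X=a+c^2$, $Y=b+a^2$ and $\xi=1-t+t^2/3\in[1/3,1]$. Then

$$X'=(1-t)X+t^2(\hat c-c)^2\le\xi X .$$

From $b(b-2\hat b)\le c/2$ we get $b\le2\hat b+\sqrt{c/2}$. Hence $Y\le(3.1-4s)a^2\le5(1-s)^2a^2$, and

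$$Y'=(1-t)Y+t^2(1-s)^2a^2\ge\Big(1-t+\frac{t^2}5\Big)Y\ge\frac{6\xi-1}5\,Y\ge\xi^{5/3}Y .$$

The last inequality follows from convexity of $\xi^{5/3}$. Thus $Y^3/X^5$ does not decrease. Within the phase this ratio lies between $a/8$ and $27a$. If the phase begins with $a=A\ge10^6$, it follows that $a\ge A/216$ for as long as it lasts.

We claim that $a'<2c'^2$ implies $b'\ge2a'^2$. Indeed, in that case $c>0$, and we write $\hat c=\gamma c$. Since $a\ge2c^2$,

$$1-t+t(\tfrac12-\gamma)<(1-t+t\gamma)^2.$$

This gives $s\le\frac12-\gamma<t/3$. In particular $\hat c>0$, so $b>2\hat b$. Then

$$b'\ge(2-t)(1-2t/3)a^2\ge2(1-2t/3)^2a^2\ge2a'^2 .$$

So the phase can end only with $b'\ge2a'^2$. Then $b'\ge\frac23Y'\ge\frac2{15}a^2\ge2A$ and $c'\le c\le2b'^2$. Phase $i+1$ therefore begins with leading component at least $2A$, and induction completes the proof. □

In this example, a decreasing component causes the next one to increase. We now find how little nonmonotonicity such a relay needs.

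## 4. The threshold for line search damped Newton's method

**Theorem 6.**

(1) *Let $\kappa\le1/4$ and $F\in\mathcal F(\kappa)$. With the step lengths of §4.1, which use the modulus $\lambda$, the iteration (Lz) converges Q-superlinearly to $z^*$ from every $z^0\ge0$. The rate is Q-quadratic if $\nabla F$ is Lipschitz near $z^*$.*

(2) *Let $\kappa>1/4$. There are a dimension $N$, a $C^\infty$ function $F\in\mathcal F(\kappa)$ that is affine outside a compact set, and a compact set $T\subset\mathbb R^N_+$ with nonempty interior, such that $z^*\notin T$ and*

$$[z,\hat z]\subset T\qquad\text{for every }z\in T.$$

### 4.1. Convergence for $\kappa\le1/4$

For $z\ge0$, let $w=(F(z))_+$, $r=(F(z))_-$ and $\mu=(z_iw_i)_i$. With $\varepsilon=1/(2\sqrt N)$, define

$$\Phi(z)=\|\mu\|_1+\varepsilon\|\mu\|+\frac{10}{\varepsilon\lambda}\|r\|^2 .$$

This function is continuous and vanishes only at $z^*$. Comparing $z$ with $0$ gives $\Phi(z)\ge\lambda\|z\|^2-\|F(0)\|\,\|z\|$, so its level sets are compact. The middle term is what allows equality in $\kappa\le1/4$.

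**Lemma 7.** *If $F\in\mathcal F(1/4)$ and $d=\hat z-z$, then*

$$\Phi(z+td)\le\Big(1-\frac t{6N}\Big)\Phi(z)+o(t)\qquad\text{as }t\downarrow0 .$$

*Proof.* Put $\pi_i=d_i(\hat w_i-w_i)$. By complementarity,

$$\pi_i=\mu_i-\hat z_iw_i-z_i\hat w_i\le\mu_i.$$

Since $F(z+td)=(1-t)F(z)+t\hat w+o(t)$ and $\hat w\ge0$, we have componentwise

$$r(z+td)\le(1-t)r+o(t),\qquad\mu(z+td)\le(1-t)\mu-t\pi+o(t).\tag{4}$$

Also $d_i(\nabla F(z)d)_i=\pi_i+d_ir_i$. With $E=\|d\|\,\|r\|$, the $P_*(1/4)$ inequality gives

$$\|\pi_-\|_1\le2\|\pi_+\|_1+2E.$$

Let $\nu$ be the largest $\mu_i$ with $\pi_i<0$, or $0$ if there is none. Then $\|\pi_+\|_1\le\|\mu\|_1-\nu$. By (4), the upper derivative of $\|\mu\|_1$ along $d$ is at most

$$-\|\mu\|_1-\|\pi_+\|_1+\|\pi_-\|_1\le-\nu+2E .$$

If $\mu\ne0$, that of $\|\mu\|$ is at most

$$-\|\mu\|+\frac{\nu\|\pi_-\|_1}{\|\mu\|}\le-\|\mu\|+2\sqrt N\,\nu+2E.$$

The final bound also holds if $\mu=0$, because then $\|\pi_-\|\le2E$. So the upper derivative of $\Phi$ is at most

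$$-\varepsilon\|\mu\|+3E-\frac{20}{\varepsilon\lambda}\|r\|^2 .$$

By (2), $\lambda\|d\|^2\le\|\mu\|+E$, and hence $\lambda\|d\|^2\le2\|\mu\|+\|r\|^2/\lambda$. Therefore

$$3E\le\frac{\varepsilon\lambda}4\|d\|^2+\frac9{\varepsilon\lambda}\|r\|^2\le\frac\varepsilon2\|\mu\|+\frac{10}{\varepsilon\lambda}\|r\|^2 .$$

The result follows from $\|\mu\|_1+\varepsilon\|\mu\|\le3N\varepsilon\|\mu\|$. □

The method below accepts some full steps without consulting $\Phi$, in the spirit of Dirkse and Ferris (1995).

**Line search damped Newton's method.** Given $z^0\ge0$, set $\tau_0=1$. For $k=0,1,\dots$, compute $\hat z^k$ and $\hat x^k$.

- If $\|F_+(\hat x^k)\|\le\tau_k$, take $t_k=1$ and $\tau_{k+1}=\tau_k/2$.
- Otherwise set $\tau_{k+1}=\tau_k$, and take the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ for which (Lz) gives $\Phi(z^{k+1})\le(1-t_k/(12N))\Phi(z^k)$.

*Proof of Theorem 6(1).* The method is well defined by Lemma 7. Suppose the first case occurs only finitely often. Then $\Phi(z^k)$ is eventually nonincreasing, and the iterates are bounded.

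If $\bar z\ne z^*$ were an accumulation point, some step $2^{-l}$ would pass the descent test strictly at $\bar z$. By continuity it would pass near $\bar z$. Then $\Phi$ would fall by a fixed factor infinitely often, contradicting $\Phi(\bar z)>0$. So $z^k\to z^*$. But then $F_+(\hat x^k)\to0$, and the first case occurs again.

Hence the first case occurs infinitely often, and $\tau_k\to0$. When it occurs at iteration $k$, (1) gives $\|z^{k+1}-z^*\|\le\tau_k/\lambda$. The vector $F_+(\hat x^{k+1})$ is the linearization error between $z^{k+1}$ and $\hat z^{k+1}$. By (1), it is $o(\|z^{k+1}-z^*\|)$. For small $\tau_k$, the first case therefore occurs at iteration $k+1$ as well. Eventually all steps are full, and (1) gives the rates. □

### 4.2. A traveling wave

The rest of this section proves Theorem 6(2). We arrange the variables in a ring. Behind a moving front $j$, we have $F_i(z)\approx z_i$, and the Newton step shrinks $z_i$. The function $F_j$ depends weakly on many of these components, so their decrease sends the Newton point far along $e^j$. Once $z_j$ has grown, the front advances.

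Put $K=1+4\kappa>2$ and $h=10^6$. Fix $\eta\in(0,1/100]$ so that $\alpha=1+10\eta$ satisfies

$$2\alpha/(1-\eta)<K.\tag{5}$$

The numbers $\Lambda,\ \Gamma,\ 1/\sigma,\ N,\ 1/\delta$ are chosen in this order, each sufficiently large in terms of those before it. We take $N$ to be a multiple of $20h$. Indices are read modulo $N$, and $[i,l]$ denotes an arc of indices.

Let $q=1-1/\Lambda$, and set

$$a_0=1,\quad a_1=1+\eta,\quad a_k=4q^k\ \ (2\le k\le N/4),\quad a_{-k}=2-2\eta-a_k\ \ (1\le k\le30h).$$

The remaining coefficients are zero. Define

$$p_i(z)=\alpha\Big(\frac1\Lambda\sum_ka_kz_{i-k}-1\Big),\qquad g_i(z)=\Gamma z_i+20(z_{i-1}+z_{i-2}+z_{i-3})-1,$$

$$G_i(z)=\max\{z_i,\ \min\{p_i(z),g_i(z)\}\}.$$

Near $T$, the function $F$ will be a smoothing of $G$. To describe $T$, put $\omega=1+1/(4\Lambda)$ and define the affine functions

$$\rho_i=z_i-p_i(z),\qquad R_i=\sum_{k=1}^\infty q^kz_{i-k},$$

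$$I_j=R_j-\eta z_{j-1}+(\tfrac12+2\eta)z_j+(\tfrac12+\eta)z_{j+1},$$

$$J_j=4z_{j+1}+3z_j+2z_{j-1}+\sum_{k=2}^{N-2}\omega^{k-2}z_{j-k}.$$

Note that $R_{i+1}=q(R_i+z_i)$. Let $Q_j$ be the compact convex set

$$Q_j=\{z\ge0:\ I_j\ge\Lambda/2,\ \ J_j\le4\Lambda,\ \ \rho_i\ge\sigma\text{ for }i\in[j-N/2,\,j-1]\}.$$

Let $T_j$ consist of the points of $Q_j$ with $\rho_j\le\sigma$ and

$$z_{j+1}\le\sigma+(\Lambda/\eta)(\rho_j+\sigma)_+ .\tag{6}$$

Set $T=\bigcup_jT_j$. The point $\Lambda e^{j-1}$ satisfies strictly all the inequalities defining $T_j$ other than $z\ge0$. So $T$ has nonempty interior.

For $z\in Q_j$, the bound on $J_j$ gives

$$\sum_iz_i\le4\Lambda,\qquad p_i\le16.5\ \text{ for all }i,\qquad z_i\le\sigma\ \text{ for }i\in[j+2,\,j+N/2].\tag{7}$$

Comparing coefficients gives, for $z\in Q_j$ and every $i$,

$$p_i\ge\alpha\Big(\frac{4R_i}\Lambda-1\Big)-\frac4\Lambda\Big(1+z_{i-1}+\sum_{k=2}^{30h}z_{i+k}\Big).\tag{8}$$

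The term $1$ in the last bracket absorbs the part of $R_i$ with $k>N/4$.

**Lemma 8.** *Let $z\in Q_j$ and $\rho_j\ge\sigma$. Then $M:=z_{j-1}+z_j+z_{j+1}\ge1$, and $z\in Q_{j+1}$.*

*Proof.* We have $R_j\ge\Lambda/2-z_j-z_{j+1}$. By (7) and (8),

$$z_j\ge p_j\ge\alpha-8(M+1)/\Lambda .$$

For large $\Lambda$ this gives $M\ge1$. It also gives

$$\begin{aligned}I_{j+1}-qI_j&\ge q\eta z_{j-1}+\big(q(\tfrac12-2\eta)-\eta\big)z_j+\eta z_{j+1}\\&\ge(\tfrac12-4\eta)z_j+\tfrac12\eta M\ \ge\ \tfrac12,\end{aligned}$$

since $\alpha(1-8\eta)>1$. Thus $I_{j+1}\ge q\Lambda/2+1/2=\Lambda/2$. Finally, $J_{j+1}\le\omega J_j-M\le4\Lambda$. □

Let $B_j$ be the closed $\delta$-neighborhood of $T_j$ in $\mathbb R^N$.

**Lemma 9.**

(a) *On $B_j$,*

$$G_j=\max\{z_j,p_j\},\qquad G_{j+1}=p_{j+1},\qquad G_i=z_i\ \text{ for }i\notin[j,j+3],$$

*and $\|G(z)-z\|\le50$.*

(b) *Every $z\in T$ has $\|z\|>999$. If the cyclic distance between $j$ and $j'$ is at least $h$, then $\operatorname{dist}(T_j,T_{j'})\ge998$.*

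*Proof.* Let $z\in T_j$. By (6) and (7), $z_j\le17$ and $z_{j+1}\le1/100$. So $R_j\ge\Lambda/2-18$. Since $R_{j+1}\ge qR_j$, (8) gives $p_{j+1}\ge1$.

For $i\in[j-h+3,j-1]$, put $S_i=z_{i-1}+\dots+z_{j-1}$. Then $R_i\ge R_j-S_i$, and (8) gives

$$z_i\ge p_i\ge\alpha-9(20+S_i)/\Lambda .\tag{9}$$

Taking $i=j-1$ shows that $z_{j-2}+z_{j-1}\ge1$. Hence $g_i\ge19>p_i$ for $i=j,j+1$. For $i\in[j+4,j+N/2-1]$ we have $g_i\le-1/2$. For $i\in[j-N/2,j-1]$ we have $p_i\le z_i-\sigma$. These strict comparisons identify the pieces of $G$ on $B_j$. The four remaining components of $G(z)-z$ lie in $[0,17]$. This proves (a).

Either some component with index in $[j-h+2,j-1]$ exceeds $h$, or (9) shows that $h-3$ of these components are at least $1$. In both cases they form a vector of norm greater than $999$. If $h\le j-j'\le N/2$, the same components of a point of $T_{j'}$ are at most $\sigma$, by (7). This proves (b). □

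### 4.3. Extension to a function in $\mathcal F(\kappa)$

For an arc $V$, define

$$\langle\xi,\zeta\rangle_V=\sum_{i\in V}\xi_i\zeta_i+K\sum_{i\notin V}\xi_i\zeta_i .$$

The weights lie between $1$ and $1+4\kappa$. So if $\langle\xi,A\xi\rangle_V>0$ for all $\xi\ne0$, then $A$ is a $P$-matrix in $P_*(\kappa)$.

For an arc $W$, let $G^W$ have components $G_i$ for $i\in W$ and $z_i$ otherwise. The next lemma is the only place where (5) is needed.

**Lemma 10.** *If $W\subset V$ are arcs of at most $30h$ indices, then $G^W$ is strongly monotone for $\langle\cdot,\cdot\rangle_V$.*

*Proof.* The map $G^W$ is continuous and piecewise affine. It suffices to treat each matrix $A$ whose $i$th row is the gradient of $z_i$, $p_i$ or $g_i$, the last two being allowed only for $i\in W$.

Let $\Pi$ be the set of rows of type $p$. For $\xi\in\mathbb R^N$, put $s=\sum_{i\in\Pi}\xi_i$. Since $a_k+a_{-k}=2-2\eta$ for $1\le k\le30h$,

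$$\sum_{i,l\in\Pi}a_{i-l}\xi_i\xi_l=(1-\eta)s^2+\eta\|\xi_\Pi\|^2 .$$

Let $v$ be the first index of $V$. Define $b$ by $b_{v-k}=4q^k$ for $1\le k\le N/4$, with other entries zero. This vector vanishes on $V$, and

$$\|b\|^2\le16q^2/(1-q^2)\le8\Lambda.$$

For $i\in V$, the vector $(a_{i-l})_l-b$ has norm bounded in terms of $h$ alone. Indeed, all but $O(h)$ of its entries are at most $30h\,b_l/\Lambda$ in absolute value, and the others are at most $4$. Hence, with $C_h$ depending only on $h$,

$$\begin{aligned}\sum_{i\in\Pi}\xi_i(A\xi)_i&\ge\frac\alpha\Lambda\Big[(1-\eta)s^2+s\langle b,\xi\rangle+\eta\|\xi_\Pi\|^2-C_h\|\xi_\Pi\|\,\|\xi_{\Pi^c}\|\Big]\\&\ge\frac\eta{2\Lambda}\|\xi_\Pi\|^2-\frac{2\alpha}{1-\eta}\|\xi_{V^c}\|^2-\frac{\alpha C_h^2}{2\eta\Lambda}\|\xi_{\Pi^c}\|^2 .\end{aligned}$$

A row of type $g$ contributes at least

$$\xi_i^2-\frac{100}{\Gamma-1}(\xi_{i-1}+\xi_{i-2}+\xi_{i-3})^2.$$

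Each other row contributes $\xi_i^2$ if $i\in V$, and $K\xi_i^2$ if $i\notin V$. By (5), for large $\Lambda$ and then large $\Gamma$, the total is at least $\eta\|\xi\|^2/(4\Lambda)$. □

The arc $V$ must move with the front, so one application of Lemma 4 is not enough. We apply it in two rounds.

**Lemma 11.** *There is a Lipschitz map $H:\mathbb R^N\to\mathbb R^N$ that equals $G$ on every $B_j$, and equals the identity on the unit ball about $0$ and outside a compact set. On each ball of radius $1$, it is strongly monotone for some $\langle\cdot,\cdot\rangle_V$, with a modulus independent of the ball.*

*Proof.* Let $U_j=\{z:\operatorname{dist}(z,B_j)<200\}$, and let $O$ be the complement of $\bigcup_jU_j$. Write $B[i,l]$ and $U[i,l]$ for unions over an arc. By Lemma 9(b), $O$ contains the unit ball about $0$. Also,

$$\operatorname{dist}(U_j,U_{j'})>200\quad\text{if $j$ and $j'$ are at least $h$ apart.}\tag{10}$$

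For arcs $W\subset V$, call a map $c$ *$(W,V)$-admissible* if:

- its values are supported in $W$ and have norm at most $50$;
- it is Lipschitz, and $z\mapsto z+c(z)$ is strongly monotone for $\langle\cdot,\cdot\rangle_V$.

By Lemma 4, admissible maps have admissible extensions to $\mathbb R^N$. Admissibility persists if $V$ shrinks while still containing $W$. The second condition need only be checked for pairs less than $200$ apart. For other pairs, $\|\Delta c\|\le100\le\|\Delta z\|/2$, and so $\langle\Delta z,\Delta z+\Delta c\rangle_V\ge\|\Delta z\|^2/2$.

*First round.* For each multiple $m$ of $10h$, put $W_m=[m-3h,m+3h]$ and $V_m=[m-13h,m+13h]$. Prescribe the values $G(z)-z$ on $B[m-2h,m+2h]$ and $0$ on $O$. By Lemmas 9(a) and 10, these data are $(W_m,V_m)$-admissible. Let $c_m$ be an admissible extension.

*Second round.* Put $W'_m=[m-3h,m+13h]$. This arc contains $W_m$ and $W_{m+10h}$, and is contained in $V_m$ and $V_{m+10h}$. Prescribe

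- $0$ on $O$;
- $G(z)-z$ on $B[m-2h,m+12h]$;
- $c_m$ on $U[m-h,m+h]$;
- $c_{m+10h}$ on $U[m+9h,m+11h]$.

Consider two points of these sets less than $200$ apart. If one lies in the third set, (10) shows that both prescribed values are values of $c_m$. The fourth set is treated in the same way. Otherwise both points lie in $O$, or both lie in the second set, where Lemma 10 applies. So the data are consistent and $(W'_m,W'_m)$-admissible. Let $c'_m$ be an admissible extension.

Define $H(z)=z+c'_m(z)$ on $O\cup U[m-h,m+11h]$. By (10), these sets overlap outside $O$ only for consecutive values $m-10h$ and $m$, and then only within $U[m-h,m+h]$. There both corrections equal $c_m$, so $H$ is well defined. Again by (10), every ball of radius $1$ lies in one of these finitely many sets. □

Let $\varphi$ be a smooth even probability density supported in the ball of radius $\delta$, and set

$$F=H*\varphi+\sigma\mathbf 1 .$$

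Each Jacobian of $F$ is an average of Jacobians of $H$ over a ball of radius $\delta$. So it is positive definite for some $\langle\cdot,\cdot\rangle_V$, with a uniform modulus. It is therefore a $P$-matrix in $P_*(\kappa)$, and $F$ is a $P$-function.

To check uniformity, consider the positive continuous quotient $\max_i\Delta z_i\Delta F_i/\|\Delta z\|^2$. It is bounded away from zero in each of three cases:

- $\Delta z$ is small, because $\nabla F$ is uniformly continuous;
- $\Delta z$ is large, because $F(z)-z$ is bounded;
- both points are far from the origin, where $F(z)=z+\sigma\mathbf 1$.

The remaining pairs lie in a compact set off the diagonal. Thus $F\in\mathcal F(\kappa)$. Since $F(0)=\sigma\mathbf 1$, the solution is $z^*=0\notin T$.

### 4.4. Invariance of $T$

*Proof of Theorem 6(2).* Let $z\in T_j$, and let $\ell(v)=F(z)+\nabla F(z)(v-z)$. Since $H=G$ on $B_j$,

$$\ell(v)=\int\big[G(y)+\nabla G(y)(v-y)\big]\varphi(z-y)\,dy+\epsilon,$$

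where

$$\epsilon=\sigma\mathbf 1+\int\nabla G(y)(y-z)\varphi(z-y)\,dy.$$

For small $\delta$, each $\epsilon_i$ lies in $[0,2\sigma]$. Thus $\ell_i-\epsilon_i$ is a convex combination of the affine pieces of $G_i$ that occur within distance $\delta$ of $z$. In particular, by Lemma 9(a),

$$\ell_j(v)=\vartheta v_j+(1-\vartheta)p_j(v)+\epsilon_j,\qquad\ell_{j+1}(v)=p_{j+1}(v)+\epsilon_{j+1}.$$

Here $\vartheta\in[0,1]$, and $\vartheta=0$ if $\rho_j(z)<-\sigma$.

*The Newton point.* Let $v=\Lambda(\beta e^j+\gamma e^{j+1})$ solve the complementarity problem formed by these two rows and variables. It exists because the principal submatrix is a $P$-matrix. We have

$$p_j(v)=\alpha\big(\beta+(1-3\eta)\gamma-1\big),\qquad p_{j+1}(v)=\alpha\big((1+\eta)\beta+\gamma-1\big).$$

It follows that

$$(1+\eta)\beta+\gamma\ge1-2\sigma,\qquad\beta+\gamma\le1.\tag{11}$$

The first inequality comes from $\ell_{j+1}(v)\ge0$. The second comes from $\ell_{j+1}(v)=0$ if $\gamma>0$, and from $\ell_j(v)=0$ otherwise.

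If $\vartheta=0$, then $\gamma=0$. For otherwise

$$0\le\ell_j(v)-\ell_{j+1}(v)\le-\alpha\eta(\beta+3\gamma)+2\sigma<0 .$$

For $i\notin[j,j+3]$ we have $\ell_i(v)=\epsilon_i\ge0$. For $i=j+2,j+3$, all three pieces are nonnegative at $v$. Indeed $v_i=0$, $g_i(v)=20\Lambda(\beta+\gamma)-1>0$, and

$$p_i(v)\ge\alpha\big((1+\eta)(1-2\sigma)-1\big)>0 .$$

So $v$ solves the full linearized problem, and $\hat z=v$.

*The segment.* By (11),

$$I_j(v)\ge(\tfrac12+\eta)\Lambda\,\frac{1-2\sigma}{1+\eta}\ge\frac\Lambda2,\qquad J_j(v)\le4\Lambda.$$

For $i\in[j-N/2,j-1]$, the coefficients $a_{i-j}$ and $a_{i-j-1}$ are at most $1-3\eta$, so $\rho_i(v)\ge3\eta$. Hence $v\in Q_j$. By convexity, every $z'\in[z,v]$ belongs to $Q_j$.

The point $z'$ also satisfies (6). If $\rho_j(z)<-\sigma$, then $v_{j+1}=0$, and $z'_{j+1}\le z_{j+1}\le\sigma$. Otherwise, the affine inequality obtained by dropping the positive part in (6) holds at $z$. It holds at $v$ too, because $\rho_j(v)\ge3\eta\gamma$. So it holds at $z'$.

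If $\rho_j(z')\le\sigma$, then $z'\in T_j$. If not, apply Lemma 8 repeatedly until $z'\in Q_{j'}$ with $\rho_{j'}(z')\le\sigma$. This happens for some $j'\le j+3$, since $z'_{j+2}+z'_{j+3}+z'_{j+4}\le3\sigma<1$. By (7) for $Q_j$, we have $z'_{j'+1}\le\sigma$. Thus $z'\in T_{j'}$. □

## 5. Applications

### 5.1. Merit functions

Call a lower semicontinuous function $\Psi:\mathbb R^N_+\to\mathbb R$ a *merit function* for (Lz) if, for each $z\ne z^*$, some point of $[z,\hat z]$ has a smaller value than $\Psi(z)$. We allow $\Psi$ to depend on $F$ in any way.

**Corollary 12.** *For $\kappa\ge0$, the following are equivalent.*

(a) $\kappa\le1/4$.

(b) *Every $F\in\mathcal F(\kappa)$ has a merit function for (Lz).*

(c) *For every $F\in\mathcal F(\kappa)$ and $z^0\ge0$, some sequence of step lengths in $[0,1]$ makes (Lz) converge to $z^*$.*

*Proof.* Lemma 7 and Theorem 6(1) show that (a) implies (b) and (c). If $\kappa>1/4$, take $F$ and $T$ from Theorem 6(2). Then (c) fails for $z^0\in T$, and any proposed $\Psi$ fails at its minimizer over $T$. □

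Nonmonotone and watchdog rules also remain in $T$, provided they move only along Newton segments from earlier iterates. The path search solves the same problem from every starting point, by Lemma 3.

### 5.2. Nonlinear programming

For the program $\min\{\theta(z):z\ge0\}$, take $F=\nabla\theta$. The Newton point is then the sequential quadratic programming iterate. If $\theta$ is twice continuously differentiable and strongly convex, $F$ belongs to $\mathcal F(0)$. So both the path search and the method of §4.1 converge. The line search (Lx), which is the one Ralph contrasts with the path search, need not.

**Theorem 13.** *There are a $C^\infty$ strongly convex function $\theta$ on $\mathbb R^{362}_+$ and a nonempty open set of starting points from which the iterates of (Lx) stay bounded away from the zero of $F_+$, for all step lengths in $[0,1]$.*

The idea is that when $x_i<0<\hat x_i$, the other components move as though $z_i$ were growing, although a short step leaves $z_i=0$. We use this discrepancy to drive two variables around a circle.

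*Proof.* Write $z=((10,10)+u,\ s)$, with $u\in\mathbb R^2$ and $s\in\mathbb R^{360}_+$. Let $A=\{u:\frac12\le\|u\|\le3\}$. For $i=1,\dots,360$, let $S_i$ be the open sector $|\arg u-i^\circ|<1^\circ$, and let $a^i$ be the unit vector of argument $(i+30)^\circ$. Each $u$ lies in at most two sectors.

Choose smooth functions as follows.

- $\chi_i$ has values in $[0,1]$ and compact support in $S_i$. It equals $1$ where $u\in A$ and $|\arg u-i^\circ|\le0.5^\circ$.
- $b_i$ has compact support in $S_i$, and equals $B+\langle a^i,u\rangle$ near the support of $\chi_i$.
- $E:\mathbb R\to\mathbb R$ vanishes on $(-\infty,0]$, has $0\le E''\le1$, and has $E''=1$ on $[1,\infty)$.
- $\phi:\mathbb R\to\mathbb R$ has compact support, $\phi(0)=\phi'(0)=0$, and $\phi''\le\phi''(0)=1$.

With new constants $B,\ \Gamma,\ 1/\delta$, taken large in this order, define

$$\theta=\tfrac12\|u\|^2+\sum_i\Big[\tfrac12s_i^2+10s_i+\frac1\Gamma E\big(b_i(u)-\Gamma s_i\big)-(\Gamma-B)\chi_i(u)\,\delta^2\phi(s_i/\delta)\Big].$$

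*Convexity.* In the direction $(\xi,\zeta)$, the second derivative of the term containing $E$ is

$$\Gamma^{-1}E''\cdot(\langle\nabla b_i,\xi\rangle-\Gamma\zeta_i)^2+O(1/\Gamma)\|\xi\|^2,$$

uniformly for $s_i\ge0$. That of the last term is at least $-(\Gamma-B)\zeta_i^2-O(\delta)(\|\xi\|^2+\zeta_i^2)$. On the support of the last term, $E''=1$ and $\nabla b_i=a^i$. There the two main contributions add up to at least

$$B\zeta_i^2-2\zeta_i\langle a^i,\xi\rangle\ge-\|\xi\|^2/B.$$

Hence $\nabla^2\theta\succeq\frac12I$ whenever $s\ge0$.

*The Newton point.* Let $y_i$ be the component of $x$ whose positive part is $s_i$. Suppose that

$$u\in A,\qquad\text{and}\qquad y_i<0\ \text{ whenever }u\in S_i.\tag{12}$$

If $u\notin S_i$, the variable $s_i$ decouples in the quadratic model, and $\hat y_i=-10$.

Minimize the model in the remaining variables, ignoring for now the bounds on $u$. Its gradient is bounded independently of $\Gamma$, and by strong convexity so is the step. Evaluate $E'$ and $E''$ at $b_i(u)$, and put $H_i=1+\Gamma E''-(\Gamma-B)\chi_i(u)$. The optimality conditions give

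$$\hat u=\sum_i\hat s_iE''\,\nabla b_i+O(1/\Gamma),\qquad H_i\hat s_i=\big(E'-10+E''\langle\nabla b_i,\hat u-u\rangle\big)_+ .$$

If $\chi_i(u)=0$, then $\hat s_i=O(1/\Gamma)$, because $E'\le1$ unless $E''=1$. If $\chi_i(u)>0$, then

$$H_i\hat s_i=(B-c_0+\langle a^i,\hat u\rangle)_+$$

for a constant $c_0\in[10,11]$. Here $H_i\ge B+1$, with equality when $\chi_i(u)=1$, as happens for at least one $i$.

So $\|\hat u\|\le2(1+\|\hat u\|/B)+O(1/\Gamma)$, which gives $\|\hat u\|\le3$. Consequently every $\hat s_i\le1$, and some $\hat s_i\ge0.9$. We conclude that

$$0.8\le\|\hat u\|\le3,\qquad28^\circ\le\arg\hat u-\arg u\le32^\circ,\qquad\hat y_i\le1.\tag{13}$$

In particular, the bounds on $u$ are inactive.

*Invariance.* By (13), a step of length $t$ keeps $u$ in $A$. It increases $\arg u$ by between $t/8$ and $4t$ radians, and by at most $32^\circ$.

Start with $u$ in the interior of $A$ and all $y_i<-1$. We prove (12) by induction. As long as it holds, $y_i\le1$ for all $i$.

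Whenever $u$ enters $S_i$, we have $y_i\le-1$. For the first visit, this holds because $y_i$ has only been averaged with $-10$. Between two visits, the steps taken from points outside $S_i$ turn $u$ through more than $4$ radians. Their lengths therefore sum to at least $1$, and on reentry $y_i+10\le11/e<9$.

During a visit, $u$ turns through less than $2^\circ$. So the steps taken since entry have total length less than $1/2$. Each step leaves $1-y_i$ at least $1-t$ times its previous value. Thus $1-y_i>1$ throughout the visit, which proves (12).

By (13), $\|\hat x^k-x^k\|\ge0.8\sin28^\circ>1/3$ for all $k$. The map $x\mapsto\hat x$ is continuous and fixes the zero of $F_+$. Hence the iterates stay bounded away from that zero. □
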